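# Positive Definiteness and the Rate of Convergence of $L_2$ Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** $L_2$ Boosting of a Nadaraya–Watson smoother diverges when the kernel is not positive definite. Since the algorithm is always stopped early, this leaves open whether positive definiteness matters statistically. We show that it governs the rate of convergence. Consider a compactly supported kernel, a Lipschitz design density on $[0,1]^d$, and a smooth regression function whose normal derivative is not identically zero on the boundary. If the kernel is not positive definite and the bandwidth is small, no number of iterations and no step sizes, even chosen by an oracle, improve on the pilot smoother by more than a constant factor. The best rate remains $n^{-3/(d+3)}$. For every positive definite kernel, the same algorithm attains $n^{-1/2+\eta}$ for all $\eta>0$, in every dimension and without any smoothness of the design density. If such a kernel is also infinitely differentiable, the algorithm is nearly minimax at every order of smoothness. Rough designs create a second obstruction, away from the boundary, which also affects nearest neighbor smoothers. Convolving a kernel with itself removes both obstructions.

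## 1. Introduction

Nonparametric regression seeks to recover a function $m$ from observations
$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
assuming only that $m$ is smooth. The simplest estimators average the responses near each point. Their fitted values form a vector $SY$, where the smoothing matrix $S$ depends on the covariates and on a bandwidth. Local averages are easy to compute, but they are biased where the design is uneven and near its boundary, and they cannot exploit high orders of smoothness (Fan and Gijbels, 1996).

An old remedy is to smooth the residuals and add the result to the fit. One such step is the twicing of Tukey (1977), which Stuetzle and Mittal (1979) related to higher order kernels. Repeating the step gives the $L_2$ Boosting algorithm of Friedman (2001) and Bühlmann and Yu (2003).

Cornillon, Hengartner and Matzner-Løber (2008, 2014) studied this recursive bias correction for general linear smoothers, and found that some of the most common ones cannot be iterated indefinitely. The spectrum of a Nadaraya–Watson smoother lies in $[0,1]$ when the kernel is positive definite, as Di Marzio and Taylor (2008) also showed. Otherwise it contains negative values in large samples, and the iterates diverge. This happens for the uniform and the Epanechnikov kernels. Cornillon et al. proposed to control the divergence with a stopping rule, or to avoid it by modifying the smoother.

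These results concern the limit of infinitely many iterations, which is useless for every kernel. What matters is the best smoother along the path, and there the existing theory does not separate the two kinds of kernels. Park, Lee and Ha (2009) proved that finitely many iterations give the minimax rate for smoothness $s$ at interior points, whether or not the kernel is positive definite, provided that the design density has smoothness $s-1$. Chatla (2022) treats a symmetrized smoother, again for smooth design densities. For a related spectral method, Green, Balakrishnan and Tibshirani (2021) assume a smooth density and a regression function that vanishes at the boundary. Rates that need no smoothness of the density are known for regularization in a reproducing kernel Hilbert space, when the target lies in that space (Raskutti, Wainwright and Yu, 2014) or the kernel is Gaussian (Eberts and Steinwart, 2013; Lin and Reimherr, 2025). We know of no lower bound for an optimally stopped divergent kernel smoother, and of no comparable upper bound for Nadaraya–Watson Boosting with an arbitrary positive definite kernel.

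This paper provides both. Section 2 fixes the setting. In Section 3 we show that early stopping does not rescue a kernel that fails to be positive definite. A fixed share of the boundary bias lies in the negative spectral subspace of $S$, where Boosting can only increase it. A rough design density has the same effect in the interior, so the smoothness condition of Park et al. cannot be weakened for these kernels. We then show that every positive definite kernel escapes both obstructions, with an exponent that does not tend to zero as the dimension grows. The section ends with a lower bound for nearest neighbor smoothers.

Section 4 repairs an arbitrary kernel, and Section 5 shows that the improved rates are attained by a data driven rule. All proofs are in the Appendix.

## 2. Recursive bias estimation

### 2.1 Bias corrected kernel smoothers

The covariates are independent, with a density $f$ on $\Omega=[0,1]^d$ that is bounded and bounded away from zero. The errors are independent $N(0,\sigma^2)$ variables, $\sigma>0$, independent of the covariates. We identify a function with the vector of its values at the $X_i$, and put $\|u\|_n^2=n^{-1}\sum_i u_i^2$.

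The kernel $K$ is a bounded probability density, supported in $[-1,1]^d$ and bounded away from zero near the origin. It is either spherically symmetric or a product of $d$ copies of a symmetric univariate kernel. Write
$$\widehat K(\xi)=\int e^{-i\xi\cdot x}K(x)\,dx,\qquad \kappa(\xi_1)=\widehat K(\xi_1,0,\dots,0).$$
We call $K$ *positive definite* if $\widehat K\ge0$. For both types of kernels this is equivalent to $\kappa\ge0$. In that case $\widehat K$ is integrable, and we use the continuous version of $K$.

For $0<h\le1$ and $K_h(x)=h^{-d}K(x/h)$, the Nadaraya–Watson smoothing matrix is
$$S_{ij}=\frac{K_h(X_i-X_j)}{nD_i},\qquad D_i=\frac1n\sum_j K_h(X_i-X_j).$$
It is stochastic, and self-adjoint for $\langle u,v\rangle_D=n^{-1}\sum_iD_iu_iv_i$. Its spectrum therefore lies in $[-1,1]$, and in $[0,1]$ if $K$ is positive definite.

Starting from the pilot $\widehat m_1=SY$, the recursion $\widehat m_k=\widehat m_{k-1}+S(Y-\widehat m_{k-1})$ gives $\widehat m_k=[I-(I-S)^k]Y$. We denote its conditional risk by
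$$\mathcal R_n(h,k)=\mathbb E\big[\|\widehat m_k-m\|_n^2\mid X_1,\dots,X_n\big].$$

### 2.2 $L_2$ Boosting with convergence factors

For the lower bounds we allow each correction to be multiplied by its own factor $\mu_j\in[0,1]$. The boosted smoother is then
$$\widehat m=[I-\pi(S)]Y,\qquad \pi(\lambda)=\prod_{j=1}^k(1-\mu_j\lambda).\tag{2.1}$$
Define the oracle loss
$$\mathcal L_n(h)=\inf_{k\ge1}\ \inf_{\mu_1,\dots,\mu_k}\|\widehat m-m\|_n^2 .$$
The infimum is taken with knowledge of both $m$ and the data. A lower bound on $\mathcal L_n(h)$ thus applies to every stopping rule and every data driven choice of the factors.

Throughout, $\mathcal H_n\subset(0,1]$ is any nonrandom set of bandwidths whose cardinality is at most polynomial in $n$.

## 3. Boosting classical smoothers

**Kernels that are not positive definite.** The first result says that Boosting such a kernel gains at most a constant factor.

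**Theorem 3.1.** *Suppose that $K$ is not positive definite, that $f$ is Lipschitz on $\Omega$, and that $m\in C^2(\Omega)$ has a normal derivative that is not identically zero on the boundary. There are constants $h_0,c,C>0$ such that the following holds with probability tending to one. For all $h\in\mathcal H_n$ with $n^{-1/(d+1)}\le h\le h_0$,*
$$\mathcal L_n(h)\ge c\Big(h^3+\frac1{nh^d}\Big),\qquad \mathcal R_n(h,1)\le C\Big(h^3+\frac1{nh^d}\Big),$$
*and $\mathcal L_n(h)\ge n^{-2/(d+2)}$ for all smaller $h\in\mathcal H_n$. Hence the best rate attainable by Boosting with $h\le h_0$ is $n^{-3/(d+3)}$, the rate of the pilot smoother.*

**Remark 1:** The constant $h_0$ does not depend on $n$. With a fixed pilot bandwidth $h\le h_0$, the boosted smoother is therefore inconsistent however it is stopped. Some upper limit on $h$ is needed, since for large $h$ a truncated Gaussian kernel gives the same matrix as the Gaussian kernel.

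**Remark 2:** Negative eigenvalues alone do not imply the theorem. For a periodic equispaced design, the eigenvectors with negative eigenvalues are rapid oscillations, almost orthogonal to smooth periodic functions. The main step of the proof (Lemma A.2) shows that the boundary bias is never orthogonal to the negative spectral subspace, whatever the kernel.

**Example.** Cornillon et al. (2008) illustrate their results with a uniform design on $[0,1]$ and $m(x)=\sin(5\pi x)$. Since $m'(0)\ne0$, the best rate for the uniform and the Epanechnikov kernels is $n^{-3/4}$, with or without Boosting.

The obstruction is not confined to the boundary. In the next theorem, $m$ vanishes near the boundary and the limit comes from the design.

**Theorem 3.2.** *Suppose that $K$ is not positive definite, and let $\beta>0$ not be an integer. There is a design density $f$ in the Hölder class $C^\beta(\Omega)$ with the following property. For every nonzero $m\in C^\infty$ supported in the open cube, the bounds of Theorem 3.1 hold with $h^{2\beta+2}$ in place of $h^3$ and $\mathcal R_n(h,\lceil\beta\rceil+1)$ in place of $\mathcal R_n(h,1)$. The best attainable rate is exactly*
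$$n^{-(2\beta+2)/(2\beta+2+d)}.$$

**Remark:** The upper bound is a multivariate counterpart of that of Park et al. (2009). The lower bound shows that their assumption is sharp for every kernel that is not positive definite: smoothness $s-1$ of the design density is needed to guarantee the minimax rate for smoothness $s$.

**Positive definite kernels.** Here neither the boundary nor the roughness of the design prevents a large gain. We assume nothing about $f$ beyond its upper and lower bounds.

**Theorem 3.3.** *Let $K$ be positive definite, and let $0<p\le1$ be such that $\widehat K\in L^p$. The value $p=1$ is always allowed.*

*(a) Let $m\in C^\infty(\Omega)$ and $A>0$. There is a constant $C$ such that, with probability tending to one,*
$$\mathcal R_n(h,k)\le C\Big(\frac1k+h^A+\frac{k^p}{nh^d}\Big)$$
*for all $k\ge1$ and all $h\in\mathcal H_n$ with $nh^d\ge(\log n)^2$. Consequently, for every $\eta>0$ there are $h_n$ and $k_n$ such that*
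$$\mathcal R_n(h_n,k_n)=O_P\big(n^{-1/(1+p)+\eta}\big).$$

*(b) If $K\in C^\infty(\mathbb R^d)$, then for all $s,\eta>0$ there are $h_n$ and $k_n$ such that, for every $m\in C^s(\Omega)$,*
$$\mathcal R_n(h_n,k_n)=O_P\big(n^{-2s/(2s+d)+\eta}\big).$$

*In both parts, $1/h_n$ and $k_n$ can be taken to be powers of two that grow polynomially in $n$.*

**Remark 1:** The exponent $1/(1+p)$ is at least $1/2$ in every dimension. The exponent $2s/(2s+d)$ is the minimax exponent of Stone (1982).

**Remark 2:** A squared bias of order $1/k$ is familiar when the target lies in the reproducing kernel Hilbert space of the smoother. That is not assumed here, and $\widehat K$ may have zeros of any order and may decay irregularly. The proof uses two facts instead: $S$ reproduces constants, and multiplication by a smooth function is almost bounded for the quadratic form of $S$.

Theorems 3.1 and 3.3 turn the criterion for convergence of the algorithm into a criterion for its statistical usefulness.

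**Corollary 3.4.** *Let $f$ be Lipschitz, and let $m\in C^\infty(\Omega)$ have a normal derivative that is not identically zero on the boundary. Suppose that $d\ge4$, or that $\widehat K\in L^p$ for some $p<d/3$, as holds for every $C^\infty$ kernel. Let $\mathcal H_n$ consist of the powers of two in $[1/n,h_0]$, with $h_0$ small enough. Then*
$$\min_{h\in\mathcal H_n}\mathcal L_n(h)=o_P\big(n^{-3/(d+3)}\big)$$
*if and only if $K$ is positive definite. In that case the gain is a power of $n$.*

**Nearest neighbor smoothers.** Now let $S_{ij}=1/\nu$ if $X_j$ is one of the $\nu$ nearest neighbors of $X_i$, counting $X_i$ itself, and $S_{ij}=0$ otherwise. Cornillon et al. (2008) advise against Boosting this smoother because $I-S$ has a singular value larger than one. Since $S$ is not normal, this does not by itself determine the behavior of the iterates. The next theorem bounds the risk of all of them.

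**Theorem 3.5.** *Let $0<\beta<1$ and $0<\gamma<1$. Let $f$ be the density constructed for Theorem 3.2 from the uniform kernel on the unit ball, and let $m$ be as in that theorem. There is $c>0$ such that, with probability tending to one, the conditional risk of $[I-(I-S)^k]Y$ is at least*
$$c\,n^{-(2\beta+2)/(2\beta+2+d)}$$
*for all $\nu\le n^{1-\gamma}$ and all $k\ge1$. The unboosted smoother attains this rate with $\nu\asymp n^{(2\beta+2)/(2\beta+2+d)}$.*

## 4. Smoother engineering

Theorem 3.1 covers all convergence factors, so small steps are no remedy and the smoother itself must change. Cornillon et al. (2008) suggested Boosting $SS^\top$. We apply the same idea to the kernel, which keeps the reproduction of constants. Put
$$K^\star(x)=2^d(K*K)(2x).$$
The resulting smoother is related to the doubly smoothed estimator of Huang and Chen (2008), which Chatla (2022) uses for Boosting.

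The kernel $K^\star$ satisfies the assumptions of Section 2, and its Fourier transform is $\widehat K(\xi/2)^2\ge0$. Theorem 3.3 thus applies to it whenever $\widehat K\in L^{2p}$. The product uniform kernel becomes the product triangular kernel, for which any $p>1/2$ is allowed. For the product Epanechnikov kernel, $K^\star$ allows any $p>1/4$. Table 1 lists the resulting exponents.

| Kernel | $d=2$ | $d=5$ | $d=10$ |
|---|---|---|---|
| Uniform or Epanechnikov | $3/5$ | $3/8$ | $3/13$ |
| Product triangular | $2/3$ | $2/3$ | $2/3$ |
| $K^\star$ for the product Epanechnikov kernel | $4/5$ | $4/5$ | $4/5$ |
| $K^\star$ for any $C^\infty$ kernel | $1$ | $1$ | $1$ |

*Table 1. Exponent of $1/n$ in the squared error of the boosted smoother, for $f$ and $m$ as in Corollary 3.4. The first row is exact. In the other rows, every smaller exponent is attained.*

**Example continued.** For $m(x)=\sin(5\pi x)$, replacing the Epanechnikov kernel by $K^\star$ improves the rate of the boosted smoother from $n^{-3/4}$ to $n^{-4/5+\eta}$ or better.

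## 5. Stopping rules

The lower bounds of Theorems 3.1 and 3.2 hold for the realized loss, simultaneously in $h$, $k$ and the convergence factors. They therefore apply to AIC, cross-validation, generalized cross-validation and data splitting.

For positive definite kernels, a standard rule attains the rates of Theorem 3.3. Let $\mathcal K_n$ be the set of pairs $(h,k)=(2^{-i},2^j)$ with $i\ge0$, $nh^d\ge(\log n)^2$ and $0\le j\le n$. For known $\sigma^2$, let $\widetilde m$ be the smoother that minimizes Mallows' criterion
$$\|Y-\widehat m_k\|_n^2+\frac{2\sigma^2}{n}\operatorname{trace}\big(I-(I-S)^k\big)$$
over $\mathcal K_n$. The following oracle inequality is of a classical type (Li, 1987).

**Proposition 5.1.** *If $K$ is positive definite, then with probability tending to one,*
$$\|\widetilde m-m\|_n^2\le C\Big(\min_{(h,k)\in\mathcal K_n}\mathcal R_n(h,k)+\frac{\log n}{n}\Big).$$
*Hence $\widetilde m$ attains the rates of Theorem 3.3 for every $\eta>0$, without knowledge of $s$ or $f$.*

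## 6. Discussion

The divergence found by Cornillon, Hengartner and Matzner-Løber has a statistical cost that no stopping rule removes. In the setting of Theorem 3.1, a kernel whose Fourier transform takes a negative value keeps the rate it started with. Kernels of very similar shape, which are nearly interchangeable in ordinary smoothing, can thus differ by a power of $n$ after Boosting.

Our results concern the error at the design points, Gaussian errors and compactly supported kernels. We do not claim that the exponent in Theorem 3.3(a) is sharp for a given kernel, and Corollary 3.4 leaves out the least regular positive definite kernels when $d\le3$. The rates for $SS^\top$, and for nearest neighbor smoothers under smooth designs, are not determined here.

## Appendix

The letters $c,C$ denote positive constants that do not depend on $n$ or $h$. Each concentration bound below holds with probability at least $1-n^{-B}$, for any fixed $B$ and large $n$, with constants depending on $B$. We use only polynomially many of them, and we work on the event where they all hold.

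For a vector $v$ and a matrix $M$ that depend only on the covariates, Gaussian concentration gives
$$|v^\top\varepsilon|\le C|v|\sqrt{\log n},\qquad \big||M\varepsilon|-\sigma\|M\|_F\big|\le C\|M\|_{\rm op}\sqrt{\log n}.\tag{A.1}$$

Suppose that $nh^d\ge(\log n)^2$, and put $\zeta=(\log n/(nh^d))^{1/2}$. For nonrandom $g$, Bernstein's inequality conditionally on $X_i$ gives
$$\max_i\Big|\frac1n\sum_jK_h(X_i-X_j)g(X_i,X_j)-\int K_h(X_i-y)g(X_i,y)f(y)\,dy\Big|\le C\zeta\sup_{|x-y|_\infty\le h}|g(x,y)|.\tag{A.2}$$
In particular $c\le D_i\le C$, so the norms $\|\cdot\|_D$ and $\|\cdot\|_n$ are equivalent.

Extend $f$ by zero outside $\Omega$. Let $\mathcal Sg=K_h*(gf)/K_h*f$ be the population smoother, and let $\|\cdot\|_f$ be the norm of $L^2(f)$. By (A.2), $Sg-\mathcal Sg=O(\zeta\|g\|_\infty)$ at the design points. If $m$ is Lipschitz, then $(I-\mathcal S)m=O(h)$, and (A.2) with $g(x,y)=m(x)-m(y)$ gives $(I-S)m-(I-\mathcal S)m=O(h\zeta)$. By telescoping,
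$$Q(S)(I-S)m-Q(\mathcal S)(I-\mathcal S)m=O(h\zeta)$$
for each fixed polynomial $Q$. Bernstein's inequality also gives $|\|g\|_n-\|g\|_f|\le C\|g\|_\infty\sqrt{\log n/n}$. Therefore
$$\big|\,\|Q(S)(I-S)m\|_n-\|Q(\mathcal S)(I-\mathcal S)m\|_f\big|\le C_Q\,h\zeta.\tag{A.3}$$

The first lemma reduces Theorems 3.1 and 3.2 to statements about $\mathcal S$.

**Lemma A.1.** *Suppose that $K$ is not positive definite and that $m\not\equiv0$ is Lipschitz. Let $t>1$, let $\ell\ge1$ be an integer, and put $b_h=(I-\mathcal S)^\ell m$. Assume:*

*(i) $\|b_h\|_f=O(h^t)$ as $h\to0$;*

*(ii) there are $\delta,c_0>0$ and a continuous $\chi:[-1,1]\to[0,1]$, vanishing on $[-\delta,1]$, such that*
$$\liminf_{h\to0}h^{-t}\|Q(\mathcal S)b_h\|_f\ge c_0$$
*for every polynomial $Q$ close enough to $\chi$ uniformly on $[-1,1]$.*

*Then the bounds of Theorem 3.1 hold with $h^{2t}$ in place of $h^3$ and $\mathcal R_n(h,\ell)$ in place of $\mathcal R_n(h,1)$.*

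**Proof.** Put $h_*=n^{-1/(2t+d)}$. For $h\ge h_*$ we have $h^2\zeta^2/h^{2t}\le h_*^2\log n\to0$. For $h\le h_*$ we have $h^2\zeta^2=o(1/(nh^d))$. In Steps 1 to 4, $n^{-1/(d+1)}\le h\le h_0$.

*Step 1: the upper bound.* By (A.3) and (i), the squared bias of $\widehat m_\ell$ is $O(h^{2t}+h^2\zeta^2)$. Its variance is at most $C\|S\|_F^2/n\le C/(nh^d)$.

*Step 2: negative eigenvalues.* Since $\widehat K$ is negative on a symmetric open set, there is a real, continuous, compactly supported $\varphi$ with $\int\varphi\,(K*\varphi)=-a<0$. For small $h_0$, we can choose at least $ch^{-d}$ points $x_l$ such that the functions $g_l(x)=\varphi((x-x_l)/h)/f(x)$ have supports in $\Omega$ at mutual sup-distance greater than $h$.

By (A.2) and Bernstein's inequality, $\langle Sg_l,g_l\rangle_D=h^d(-a+O(\zeta))$ and $\|g_l\|_D^2\le Ch^d$. All cross products vanish. By the min-max principle, after decreasing $\delta$ if necessary, $S$ has at least $ch^{-d}$ eigenvalues in $[-1,-\delta]$. Let $P$ be the corresponding spectral projection.

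*Step 3: the projected signal and noise.* Let $h\ge h_*$, and let $|Q-\chi|\le\eta$ on $[-1,1]$. Then
$$2^\ell\|Pm\|_D\ge\|\chi(S)(I-S)^\ell m\|_D\ge\|Q(S)(I-S)^\ell m\|_D-\eta\|(I-S)^\ell m\|_D .$$
Choose $\eta$ small, then $Q$, then $h_0$. By (A.3), (i) and (ii), we get $\|Pm\|_D\ge ch^t$.

For $h\le h_*$, Step 2 gives $\|P\|_F^2\ge ch^{-d}$, while $\|P\|_{\rm op}\le C$. So (A.1) gives $\|P\varepsilon\|_D^2\ge c/(nh^d)$. In both cases
$$\Gamma^2:=\|Pm\|_D^2+\|P\varepsilon\|_D^2\ge c\Big(h^{2t}+\frac1{nh^d}\Big)\ge cn^{-2t/(2t+d)}.$$
By (A.1), $|\langle Pm,P\varepsilon\rangle_D|\le C\Gamma\sqrt{\log n/n}=o(\Gamma^2)$. Hence $\|PY\|_D\ge(1-o(1))\Gamma$.

*Step 4: the lower bound.* Take any $\pi$ as in (2.1), and put $\tau=\sum_j\mu_j$. We have $\|\widehat m\|_D\le(e^\tau-1)\|Y\|_D$, with $\|Y\|_D\le C$ and $\|m\|_D\ge c$. So there is $\tau_0>0$ such that the loss is at least $c$ whenever $\tau\le\tau_0$.

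If $\tau>\tau_0$, then $\pi\ge1+\tau_0\delta$ on $[-1,-\delta]$. Since $\widehat m-m=\varepsilon-\pi(S)Y$,
$$\|\widehat m-m\|_D\ge(1+\tau_0\delta)\|PY\|_D-\|P\varepsilon\|_D\ge(\tau_0\delta-o(1))\Gamma .$$
None of the events used depends on $\pi$, so this bounds $\mathcal L_n(h)$.

*Step 5: bandwidths $h<n^{-1/(d+1)}$.* In this step, $\lesssim$ denotes inequality up to a power of $\log n$. Each $X_i$ has at most $C(nh^d+\log n)$ design points within sup-distance $h$, and
$$nh^dD_i\ge\max\{K(0),\,cnh^d-C\log n\}.$$
Thus $\max_iD_i/\min_iD_i\le C\log n$. A scalar multiple $\|\cdot\|$ of $\|\cdot\|_D$ therefore satisfies $\|u\|\lesssim\|u\|_n\lesssim\|u\|$. With $\alpha=n^{-1/(d+1)}$, we have $\|(I-S)m\|\lesssim\alpha$.

Put $e=\widehat m-m$. As in Step 4, either $\|e\|\gtrsim1$ or $\tau\gtrsim1$, and we may assume the latter. Then $|1-\pi(\lambda)|\gtrsim|\lambda|$ on $[-1,1]$. Let $P_-$ be the spectral projection on $[-1,0)$, and let $P_+=I-P_-$. Since $\|P_-m\|\le\|(I-S)m\|\lesssim\alpha$,
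$$\|SP_-\varepsilon\|\lesssim\|(I-\pi(S))P_-Y\|+\alpha\lesssim\|e\|+\alpha .$$

On $[0,1]$, the polynomial $\pi$ is convex and nonincreasing with values in $[0,1]$, so $|\pi(\lambda)-\pi(1)|\le1-\lambda$. Hence $\|\pi(S)P_+m-\pi(1)P_+m\|\lesssim\alpha$. Let $v=(I-\pi(S))P_+\varepsilon$, so that $P_+e=v-\pi(S)P_+m$. The component of $v$ orthogonal to $P_+m$ then has norm $\lesssim\|e\|+\alpha$. The parallel component has norm $\lesssim\alpha$, because $\|P_+m\|\gtrsim1$ and, by (A.1),
$$|\langle v,P_+m\rangle|\lesssim|\langle\varepsilon,P_+m\rangle|+\alpha\|\varepsilon\|\lesssim\alpha .$$
As $\|SP_+\varepsilon\|\lesssim\|v\|$, we conclude that $\|S\varepsilon\|\lesssim\|e\|+\alpha$.

Each row of $S$ sums to one and has at most $C/\alpha$ nonzero entries, so $\|S\|_F^2\ge cn\alpha$. Since $\|S\|_{\rm op}\lesssim1$, (A.1) gives $\|S\varepsilon\|\gtrsim\sqrt\alpha$. Thus $\|e\|_n^2\gtrsim n^{-1/(d+1)}$, which exceeds $n^{-2/(d+2)}$ for large $n$. ∎

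Next we study the smoother near a face of the cube, at the scale of the bandwidth. Let $Z$ be the first coordinate of a random vector with density $K$. For $x\ge0$ put
$$w(x)=\mathbb P(Z>-x),\qquad Tg(x)=\mathbb E[g(x+Z)\mid Z>-x],\qquad r(x)=\mathbb E[Z\mid Z>-x].$$
Here $1/2\le w\le1$. On $H=L^2((0,\infty),w\,dx)$, the operator $T$ is a self-adjoint contraction that preserves nonnegativity. The function $r$ is the bias of $T$ for the identity function. It is nonnegative, positive near $0$, and zero for $x\ge1$.

**Lemma A.2.** *If $K$ is not positive definite, the spectral measure of $r$ for $T$ gives positive mass to $[-1,0)$.*

**Proof.** The function $\Lambda(a)=\mathbb Ee^{aZ}$ is entire and even. It satisfies $|\Lambda(a)|\le e^{|\operatorname{Re}a|}$ and $\Lambda(i\xi)=\kappa(\xi)$, and $\Lambda(a)>1$ for real $a\ne0$. Consider the open set
$$\mathcal O=\{a\in\mathbb C:\Lambda(a)\notin[0,1]\}.$$
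Choose $\xi_0$ with $\kappa(\xi_0)<0$, and let $V$ be the connected component of $\mathcal O$ that contains $i\xi_0$.

*The set $V$ contains both open real half-axes.* Let $g$ be the Green function of $\mathbb C\setminus[0,1]$ with pole at infinity. It is continuous on $\mathbb C$, zero on $[0,1]$, positive and harmonic elsewhere, and at most $C+\log(1+|z|)$. Put $u=g\circ\Lambda$ on $V$ and $u=0$ off $V$. Since $g\circ\Lambda$ vanishes on $\partial V$, the function $u$ is continuous and subharmonic, with $0\le u(a)\le C+|\operatorname{Re}a|$.

Suppose that $V$ misses the real axis. Then $u$ is zero on that axis and bounded on the imaginary axis. By the Phragmén–Lindelöf principle, a subharmonic function of at most linear growth in a quadrant is bounded above if it is bounded on the sides. So $u$ is bounded on $\mathbb C$, and by Liouville's theorem for subharmonic functions it is constant (see Ransford, 1995, for both results). This contradicts $u(0)=0<u(i\xi_0)$.

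Therefore $V$ contains a nonzero real point, and with it one open half-axis. The reflection $a\mapsto-\bar a$ preserves $\mathcal O$ and fixes $i\xi_0$, so it preserves $V$. Thus $V$ contains both half-axes.

*An analytic function that separates the half-axes.* Suppose that the spectral measure of $r$ is carried by $[0,1]$. Then $U(z)=(z-T)^{-1}r$ extends to an analytic $H$-valued function on $\mathbb C\setminus[0,1]$. Let $e_a(x)=e^{ax}$ and
$$\rho_a(x)=Te_a(x)-\Lambda(a)e_a(x)=e^{ax}\big(\mathbb E[e^{aZ}\mid Z>-x]-\mathbb Ee^{aZ}\big).$$
This function vanishes for $x\ge1$, and $a\mapsto\rho_a$ is entire with values in $H$. So
$$\Psi(a)=\int_0^1\big[r\,e_a+U(\Lambda(a))\,\rho_a\big]\,w\,dx$$
is analytic on $\mathcal O$.

For real $a<0$, we have $e_a\in H$ and $\rho_a=-(\Lambda(a)-T)e_a$. Self-adjointness gives $\langle U(\Lambda(a)),\rho_a\rangle_H=-\langle r,e_a\rangle_H$, so $\Psi(a)=0$.

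For real $a>0$, we have $\rho_a\ge0$, because conditioning on $Z>-x$ increases the mean of an increasing function. Also $U(\Lambda(a))=\sum_{j\ge0}\Lambda(a)^{-j-1}T^jr\ge0$. Hence $\Psi(a)>0$.

Both half-axes lie in the connected open set $V$, so this contradicts the identity theorem. ∎

**Proof of Theorem 3.1.** We apply Lemma A.1 with $\ell=1$ and $t=3/2$. Since $f$ is Lipschitz and $K$ has mean zero, $b_h=O(h^2)$ at distance greater than $h$ from the boundary. Elsewhere $b_h=O(h)$. This gives (i).

By the symmetries of $K$, we may assume that $\psi(x')=\partial_1m(0,x')$ is not identically zero, where $x=(x_1,x')$. Consider points at distance greater than $h$ from all faces other than $\{x_1=0\}$. As $K$ is even in each coordinate, Taylor's formula gives
$$b_h(x)=-h\,\psi(x')\,r(x_1/h)+O(h^2).$$
At the same points, for bounded $g$, the Lipschitz continuity of $f$ and $\psi$ gives
$$\mathcal S\big[\psi(x')g(x_1/h)\big]=\psi(x')\,(Tg)(x_1/h)+O(h).$$
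So for a fixed polynomial $Q$, at distance greater than $(\deg Q+1)h$ from the other faces,
$$Q(\mathcal S)b_h(x)=-h\,\psi(x')\,(Q(T)r)(x_1/h)+O(h^2).$$
Integrating the square gives $\liminf h^{-3/2}\|Q(\mathcal S)b_h\|_f\ge c\|Q(T)r\|_H$, with $c$ independent of $Q$.

By Lemma A.2, there is a function $\chi$ of the form required in (ii) with $\chi(T)r\ne0$. For $Q$ close to $\chi$ we have $\|Q(T)r\|_H\ge\|\chi(T)r\|_H/2$, and (ii) follows. ∎

**Proof of Theorem 3.2.** We apply Lemma A.1 with $\ell=\lceil\beta\rceil+1$ and $t=\beta+1<\ell$. Write
$$C_hg(x)=\int K(z)g(x+hz)\,dz,\qquad G_hg(x)=\int zK(z)g(x+hz)\,dz .$$

*An expansion of the bias.* We claim that for any positive $f\in C^\beta$ and any polynomial $Q$, uniformly in $x_0$,
$$Q(\mathcal S)b_h(x_0)=-\frac h{f(x_0)}\nabla m(x_0)\cdot\big[Q(C_h)(I-C_h)^{\ell-1}G_hf\big](x_0)+o(h^t),\tag{A.4}$$
and that the main term is $O(h^t)$. This will give (i).

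The left side and the main term vanish unless $x_0$ is within $O(h)$ of the support of $m$, and they involve only points within $O(h)$ of $x_0$. So the boundary plays no role. Let $\tilde f$ be the Taylor polynomial of $f$ at $x_0$ of degree $\lfloor\beta\rfloor$, so that $f-\tilde f=O(h^\beta)$ at these points. Let $\tilde{\mathcal S}$ be the smoother built from $\tilde f$. Since $\tilde f$ is smooth and positive near $x_0$, we have locally
$$\|(I-\tilde{\mathcal S})g\|_{C^j}\le C_jh\|g\|_{C^{j+1}}.$$
Hence $g_i=(I-\tilde{\mathcal S})^im$ and its gradient are $O(h^i)$. Moreover,
$$(\mathcal S-\tilde{\mathcal S})g(x)=\int K(z)\big(g(x+hz)-g(x)\big)\Big[\frac{f(x+hz)}{C_hf(x)}-\frac{\tilde f(x+hz)}{C_h\tilde f(x)}\Big]dz,$$
and the bracket equals
$$\frac{(f-\tilde f)(x+hz)-C_h(f-\tilde f)(x)}{f(x_0)}+o(h^\beta)=O(h^\beta).$$
Therefore $(\mathcal S-\tilde{\mathcal S})g_i=O(h^{t+i})$. Since $K$ has mean zero,
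$$(\mathcal S-\tilde{\mathcal S})m=\frac h{f(x_0)}\nabla m(x_0)\cdot G_h(f-\tilde f)+o(h^t).$$
Telescoping gives
$$b_h=g_\ell-\sum_{i=0}^{\ell-1}(I-\mathcal S)^{\ell-1-i}(\mathcal S-\tilde{\mathcal S})g_i=-(I-\mathcal S)^{\ell-1}(\mathcal S-\tilde{\mathcal S})m+o(h^t).$$
In the interior, $\mathcal S-C_h$ has norm $o(1)$ on bounded functions. We obtain (A.4) with $f-\tilde f$ inside the bracket, so the main term is $O(h^t)$. Finally, $(I-C_h)^{\ell-1}G_h\tilde f=0$, because $I-C_h$ lowers the degree of a polynomial and $\ell-1>\deg\tilde f$. The claim follows.

*The density.* The function $\kappa$ is analytic, nonconstant and somewhere negative. So there is an interval $J=[\xi_0,\omega\xi_0]$, with $\xi_0>0$ and $\omega>1$, on which $\kappa<0$ and $\kappa'\ne0$. Take the Weierstrass-type density
$$f(x)=c_1+c_2\sum_{j\ge0}\omega^{-j\beta}\cos(\omega^jx_1),\tag{A.5}$$
with $c_2>0$ small and $c_1$ chosen so that $\int_\Omega f=1$. It belongs to $C^\beta$ and is bounded away from zero. For this density, (A.4) reads
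$$Q(\mathcal S)b_h(x)=-\frac{c_2h\,\partial_1m(x)}{f(x)}\sum_j\omega^{-j\beta}\Phi(h\omega^j)\sin(\omega^jx_1)+o(h^t),$$
where $\Phi=Q(\kappa)(1-\kappa)^{\ell-1}\kappa'$ is bounded.

For small $h$, choose $j$ with $h\omega^j\in J$, and take the inner product in $L^2(f)$ with $\partial_1m(x)\sin(\omega^jx_1)$. The frequencies $\omega^i+\omega^j$, and $|\omega^i-\omega^j|$ for $i\ne j$, are at least $c/h$. Since $(\partial_1m)^2$ is smooth and compactly supported, their total contribution is smaller than any power of $h$. The inner product is thus
$$-\tfrac12c_2h\,\omega^{-j\beta}\,\Phi(h\omega^j)\int(\partial_1m)^2+o(h^t).$$
The integral is positive, because $m$ is nonzero with compact support, and $\omega^{-j\beta}\asymp h^\beta$. Choose $\chi$ equal to one on $\kappa(J)$. If $|Q-\chi|\le1/2$, then $|\Phi|\ge\frac12\min_J|\kappa'|$ on $J$. Condition (ii) follows from the Cauchy–Schwarz inequality. ∎

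Theorem 3.3 rests on the next inequality. It shows that the zeros of $\widehat K$ are harmless when the design is bounded. The weight $M$ in its proof is borrowed from the theory of constant coefficient differential operators of Hörmander (1955). The passage from small balls to the whole space is an argument of Logvinenko–Sereda (1974) type.

**Lemma A.3.** *Let $K$ be positive definite, let $q\ge2$ be an integer, and put $N=q+d+1$. There is a constant $C$ such that, for all $0<h\le1$, all $\theta\in\mathbb R^d$ and every Fourier transform $F$ of a finite complex measure on $\Omega$,*
$$\int\widehat K(h(\xi+\theta))|F(\xi)|^2d\xi\le C(1+|\theta|)^N\Big(\int\widehat K(h\xi)|F(\xi)|^2d\xi+h^{q-d}\|F\|_\infty^2\Big).$$

**Proof.** Put
$$W(\xi)=\widehat K(h\xi),\qquad E(\xi)=\int\frac{\widehat K(y)\,dy}{(1+|h\xi-y|)^{d+1}},\qquad M=\sum_{|\alpha|<q}|\partial^\alpha W|+h^qE .$$
Then $\int E=Ch^{-d}$ and $E(\xi+\theta)\le(1+|\theta|)^{d+1}E(\xi)$. Let $\phi\in C_c^\infty$ equal one on $[-1,1]^d$. From $\widehat K=(2\pi)^{-d}\widehat K*\widehat\phi$ we get $|\partial^\alpha W|\le C_\alpha h^{|\alpha|}E$. So $M$ is integrable, and Taylor's formula gives
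$$M(\xi+\theta)\le C(1+|\theta|)^NM(\xi).\tag{A.6}$$

All norms on the polynomials of degree less than $q$ are equivalent. Applying this to the Taylor polynomial of $W\ge0$ at $\xi$ yields
$$M(\xi)\le C\Big(\max_{|\theta|\le1}W(\xi+\theta)+h^qE(\xi)\Big).$$
By (A.6), $|\nabla W|\le CM(\xi)$ on the ball $B(\xi,2)$. Hence there is a ball $B_\xi\subset B(\xi,2)$, whose radius $\delta$ does not depend on $\xi$ or $h$, such that
$$M(\xi)\le C\big(W(y)+h^qE(y)\big)\quad\text{for all }y\in B_\xi.\tag{A.7}$$

We next show that for every $\eta>0$ there is $C_\eta$ such that, for all $F$, all $\xi$ and all balls $B\subset B(\xi,2)$ of radius $\delta$,
$$|F(\xi)|^2\le C_\eta\int_B|F|^2+\eta\int\frac{|F(\xi+\theta)|^2}{(1+|\theta|)^{N+d+1}}\,d\theta.\tag{A.8}$$
The class of functions $F$ is translation invariant, so take $\xi=0$. If (A.8) fails, there are functions $F_j$ and balls $B_j$ with $F_j(0)=1$, with $\int_{B_j}|F_j|^2\to0$, and with the last integral at most $1/\eta$. The identity $F_j=(2\pi)^{-d}F_j*\widehat\phi$ and the Cauchy–Schwarz inequality show that the entire functions $F_j$ are locally uniformly bounded on $\mathbb C^d$. By Montel's theorem, along a subsequence the $F_j$ converge locally uniformly, and the centers of the $B_j$ converge. The limit is entire, vanishes on a real ball, and equals one at the origin. This is impossible.

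Multiply (A.8), with $B=B_\xi$, by $M(\xi)$. Use (A.7) in the first term and (A.6) in the second, and integrate over $\xi$. This gives
$$\int M|F|^2\le CC_\eta\int(W+h^qE)|F|^2+C\eta\int M|F|^2 .$$
The left side is finite, so for small $\eta$ the last term can be absorbed. The lemma follows from $W(\xi+\theta)\le C(1+|\theta|)^NM(\xi)$ and $\int E=Ch^{-d}$. ∎

**Proof of Theorem 3.3.** The only random event used is $c\le D_i\le C$.

*Bias.* For $u\in\mathbb R^n$, let $F_u(\xi)=n^{-1}\sum_ju_je^{-i\xi\cdot X_j}$. Then $\|F_u\|_\infty\le\|u\|_n$ and
$$\langle Su,u\rangle_D=(2\pi)^{-d}\int\widehat K(h\xi)|F_u(\xi)|^2d\xi .$$
Let $g$ be a real function with $[g]:=\int|\widehat g(\theta)|(1+|\theta|)^{N/2}d\theta<\infty$. The coordinatewise product $gu$ satisfies $F_{gu}=(2\pi)^{-d}\widehat g*F_u$. Minkowski's inequality and Lemma A.3 give
$$\langle S(gu),gu\rangle_D\le C[g]^2\big(\langle Su,u\rangle_D+h^{q-d}\|u\|_D^2\big).$$
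Since $S\mathbf 1=\mathbf 1$, we have $\langle g,u\rangle_D=\langle S\mathbf 1,gu\rangle_D$. The Cauchy–Schwarz inequality for the nonnegative form of $S$ then yields
$$\langle g,u\rangle_D^2\le C[g]^2\big(\langle Su,u\rangle_D+h^{q-d}\|u\|_D^2\big).$$
Take $b=(I-S)^kg$ and $u=(I-S)^kb$. Then $\langle g,u\rangle_D=\|b\|_D^2$ and $\|u\|_D\le\|b\|_D$. Also $\langle Su,u\rangle_D\le\|b\|_D^2/(2k)$, because $\lambda(1-\lambda)^{2k}\le1/(2k)$ on $[0,1]$. Hence
$$\|(I-S)^kg\|_n^2\le C[g]^2\big(k^{-1}+h^{q-d}\big).\tag{A.9}$$

*Variance.* Let $\mathbb K$ be the matrix with entries $n^{-1}K_h(X_i-X_j)$. Conjugating $S$ by $\operatorname{diag}(D_i)^{1/2}$ makes it symmetric, and its ordered eigenvalues $\lambda_j$ are at most $C$ times those of $\mathbb K$. The variance is therefore at most
$$\frac Cn\sum_j\min(1,k\lambda_j)^2\le\frac{Ck^p}{n}\operatorname{trace}\mathbb K^p .$$
Expanding $K_h$ in a Fourier series on $[-\pi,\pi]^d$ gives
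$$\mathbb K=(2\pi)^{-d}\sum_{z\in\mathbb Z^d}\widehat K(hz)\,v_zv_z^*,$$
with unit vectors $v_z=n^{-1/2}(e^{iz\cdot X_j})_j$.

We use two classical inequalities. For positive semidefinite matrices and $0<p\le1$, $\operatorname{trace}(A+B)^p\le\operatorname{trace}A^p+\operatorname{trace}B^p$ (McCarthy, 1967). For $g\in L^p$ whose Fourier transform is supported in a fixed compact set, $\sum_{z\in\mathbb Z^d}\sup_{z+[0,1]^d}|g|^p\le C\int|g|^p$ (the Plancherel–Pólya inequality; Triebel, 1983, Chapter 1). Together they give
$$\operatorname{trace}\mathbb K^p\le C\sum_z\widehat K(hz)^p\le Ch^{-d}.$$
So the variance is at most $Ck^p/(nh^d)$.

*Part (a).* Extend $m$ to a compactly supported $C^\infty$ function, and apply (A.9) with $q\ge A+d$. This gives the risk bound. For small $\eta$, the rate follows by taking $h\asymp n^{-\eta/d}$, $A=d/\eta$ and $k\asymp n^{1/(1+p)}$.

*Part (b).* Extend $m$ to a compactly supported $C^s$ function, and let $R=n^{1/(2s+d)}$. A smooth cutoff of $\widehat m$ at frequency $R$ gives a function $g$ with $\|m-g\|_\infty\le CR^{-s}$ and $[g]^2\le CR^{N+2d}$. Since $I-S$ is a contraction for $\|\cdot\|_D$,
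$$\mathcal R_n(h,k)\le C\Big(R^{-2s}+R^{q+3d+1}(k^{-1}+h^{q-d})+\frac{k^p}{nh^d}\Big).$$
Fix $0<\eta'<2s/d$ and take $h\asymp R^{-1-\eta'}$. Choose $q$ with $\eta'(q-d)\ge2s+4d+1$, and take $k\asymp R^{q+3d+1+2s}$. The bias terms are then $O(R^{-2s})$. As $\widehat K$ lies in every $L^p$, we can choose $p$ so that $k^p\le CR^{\eta'}$. The risk is then $O(R^{-2s+(d+1)\eta'})$, and $\eta'$ can be taken arbitrarily small. ∎

**Proof of Corollary 3.4.** Necessity is Theorem 3.1. Sufficiency follows from Theorem 3.3(a) and Markov's inequality, because $1/(1+p)>3/(d+3)$ exactly when $p<d/3$. ∎

**Proof of Theorem 3.5.** Put $t=1+\beta$, and let $\lambda_j$ be the eigenvalues of $S$. We have $\operatorname{trace}S=\|S\|_F^2=n/\nu$. Schur's inequality states that the squared moduli of the eigenvalues of a matrix sum to at most its squared Frobenius norm. So the variance after $k$ iterations satisfies
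$$V_k\ge\frac{\sigma^2}n\sum_j|1-(1-\lambda_j)^k|^2.\tag{A.10}$$

*Step 1: few neighbors.* We have $|1-(1-\lambda)^k|\ge(1-|1-\lambda|^2)/2$ for every complex $\lambda$, and
$$\sum_j(1-|1-\lambda_j|^2)=2n/\nu-\sum_j|\lambda_j|^2\ge n/\nu .$$
Hence $V_k\ge\sigma^2/(4\nu^2)$, which settles the case $\nu\le n^{1/(d+2)}$.

*Step 2: approximate symmetry.* Let $n^{1/(d+2)}\le\nu\le n^{1-\gamma}$. Put $h=(\nu/n)^{1/d}$, $\zeta=(\log n/\nu)^{1/2}$ and $\eta=h^\beta+\zeta$, so that $\eta\le n^{-c}$. Define $\varrho(x)$ by $\int_{B(x,\varrho(x))}f=\nu/n$, so that $\varrho\asymp h$. Call a point interior if its distance to the boundary exceeds a large multiple of $h$. At interior points,
$$\varrho(x)=h\,(v_df(x))^{-1/d}(1+O(h^\beta)),$$
where $v_d$ is the volume of the unit ball.

By Bernstein's inequality, $B(X_i,\varrho(X_i))$ contains $\nu(1+O(\zeta))$ design points. So row $i$ of $S$ is within $O(\zeta)$, in $\ell^1$, of the same row of the uniform kernel smoother with bandwidth $\varrho(X_i)$. Consequently (A.3) holds, with $\mathcal S$ now the population smoother of bandwidth $\varrho(x)$ at $x$.

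The distance from $X_i$ to its $\nu$th neighbor is always $O(h)$, and equals $\varrho(X_i)(1+O(\zeta))$ for interior $X_i$. For such $X_i$, we can have $S_{ij}\ne S_{ji}$ only if $X_j$ lies in an annulus around $X_i$ with radii $\varrho(X_i)(1\pm C\eta)$. This annulus contains $O(\eta\nu)$ points. Thus the interior rows and columns of $S-S^\top$ have $\ell^1$ norm $O(\eta)$, and the other $O(nh)$ have $\ell^1$ norm $O(1)$. It follows that
$$\|S-S^\top\|_F^2=o(n/\nu),\qquad \|(S-S^\top)u\|_n\le C\sqrt\eta\,\|u\|_n,\tag{A.11}$$
where the second bound holds, by the Schur test, for all $u$ supported on interior points.

*Step 3: the variance.* Take $\varphi$ as in Step 2 of Lemma A.1, for the uniform kernel. Choose at least $cn/\nu$ functions $g_l(x)=\varphi((x-x_l)/\varrho(x_l))$ whose supports are interior and separated by a large multiple of $h$. As before, $g_l^\top Sg_l\le-c\nu$ and $|g_l|^2\le C\nu$, and cross products vanish. So $(S+S^\top)/2$ has at least $cn/\nu$ eigenvalues below some $-2\delta<0$.

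Write $S=U(\Delta+\Theta)U^*$, with $U$ unitary, $\Delta$ diagonal and $\Theta$ strictly upper triangular. Then $2\|\Theta\|_F^2\le\|S-S^\top\|_F^2$, and $(S+S^\top)/2$ is unitarily equivalent to $\operatorname{Re}\Delta+(\Theta+\Theta^*)/2$. By the Hoffman–Wielandt inequality, the $\ell^2$ distance between the ordered spectra of two Hermitian matrices is at most their Frobenius distance (Horn and Johnson, 1985). With (A.11), at least $c'n/\nu$ of the $\lambda_j$ have real part below $-\delta$. By (A.10),
$$V_k\ge c\,\big((1+\delta)^k-1\big)^2/\nu .$$
This proves the lower bound unless $h\ge n^{-1/(2t+d)}$ and $k\le C\log n$, which we now assume.

*Step 4: the bias for fixed $k$.* Put $a_k=\|(I-S)^km\|_n$. Since $\beta<1$,
$$(I-\mathcal S)m(x)=-\frac{\varrho(x)}{f(x)}\nabla m(x)\cdot G_{\varrho(x)}f(x)+o(h^t)=O(h^t).$$
By (A.3), $a_1\le Ch^t$. As $V_1=\sigma^2/\nu$, this proves the statement about the unboosted smoother.

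Consider an interior cube of side $\sqrt h$ with center $x_0$, and let $\varrho_0=\varrho(x_0)$. Within $O(h)$ of this cube, $\varrho(x)/\varrho_0\to1$ uniformly. Hence $G_{\varrho(x)}f=G_{\varrho_0}f+o(h^\beta)$ there, and $\mathcal S-C_{\varrho_0}$ has norm $o(1)$ on bounded functions. For fixed $k$ and $f$ as in (A.5), we get on the cube
$$(I-\mathcal S)^km(x)=-\frac{c_2\varrho_0\,\partial_1m(x_0)}{f(x_0)}\sum_j\omega^{-j\beta}\big[(1-\kappa)^{k-1}\kappa'\big](\varrho_0\omega^j)\sin(\omega^jx_1)+o(h^t).$$
The coefficients in the sum have total modulus $O(h^\beta)$, because $|\kappa'(\xi)|\le\min(1,|\xi|)$.

Average over the cube against $\sin(\omega^jx_1)$, where $\varrho_0\omega^j\in J$. The other frequencies contribute $O(h^{t+1/2})$. Apply the Cauchy–Schwarz inequality, sum over disjoint cubes and use (A.3). After decreasing $\delta$ so that $\kappa\le-\delta$ on $J$, we obtain
$$a_k\ge c(1+\delta)^kh^t$$
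for each fixed $k$ and large $n$, with $c$ independent of $k$. Since $a_1\le Ch^t$, there is a fixed $k_0$ such that $a_{k_1+1}/a_{k_1}\ge1+\delta/2$ for some $1\le k_1<k_0$.

*Step 5: the bias for $k\le C\log n$.* The vector $(I-S)^km$ is supported within $O(h\log n)$ of the support of $m$, and hence on interior points. By (A.11),
$$a_k^2=\big\langle(I-S)^{k-1}m,\ (I-S^\top)(I-S)^km\big\rangle_n\le a_{k-1}\big(a_{k+1}+C\sqrt\eta\,a_k\big).$$
So the ratio $a_{k+1}/a_k$ decreases by at most $C\sqrt\eta$ at each step. Since $\sqrt\eta\log n\to0$, it stays above one from $k_1$ up to $C\log n$. Therefore $a_k^2\ge ch^{2t}\ge cn^{-2t/(2t+d)}$ for all $k\le C\log n$. ∎

**Proof of Proposition 5.1.** Each matrix $B=I-(I-S)^k$ is a contraction for $\|\cdot\|_D$, so $\|B\|_{\rm op}\le C$. Its risk $\mathcal R$ satisfies $n\mathcal R=|(I-B)m|^2+\sigma^2\|B\|_F^2$.

Both the loss and the criterion minus $\|\varepsilon\|_n^2$ have conditional mean $\mathcal R$. After multiplication by $n$, each is a quadratic polynomial in $\varepsilon$. Its linear coefficient has norm at most $C\sqrt{n\mathcal R}$. Its matrix has Frobenius norm at most $C\sqrt{n\mathcal R}$ and operator norm at most $C$. By (A.1) and Bernstein's inequality for weighted sums of $\chi^2$ variables, each of the two quantities differs from $\mathcal R$ by at most
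$$C\sqrt{\mathcal R\log n/n}+C\log n/n\le\mathcal R/2+C'\log n/n,$$
simultaneously over $\mathcal K_n$. Comparing the criterion at its minimizer and at the minimizer of the risk gives the result. ∎
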